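\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbf R}
\newcommand{\N}{\mathbf N}
\renewcommand{\L}{\mathcal L}
\newcommand{\inner}[2]{\left\langle{#1},{#2}\right\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Hidden Modes of the Adaptive LQ Regulator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The certainty equivalent feedback of the adaptive LQ regulator is studied when the regimes need not share an output gain. For the integrator of unknown sign observed in white noise, an exact threshold $m_c\approx1.88$ is found. Let $m\ne0$ be the midpoint of the two possible initial states, and exclude degenerate priors and one equilibrium. Then the feedback fails to stabilize if $|m|<m_c$, stabilizes at infinite cost if $|m|=m_c$, and stabilizes at finite cost if $|m|>m_c$, although the optimal cost is always finite. The failure is traced to a closed-loop mode along which the signals of the regimes coincide. For two regimes, such a mode on the imaginary axis, if simple, transversal and dominant, is shown to defeat the feedback on an open set of initial conditions. Such modes in the open right half-plane are shown to produce exponential growth only from a null set, for detectable regimes satisfying two nondegeneracy conditions. For two single-input regimes, these conditions say only that the transfer functions differ.
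\end{abstract}

\noindent{\bf AMS classification:} 93E35, 93E15, 93C40, 60G35, 37H15.

\section{Introduction}
\label{intro}

Suppose a plant is one of finitely many linear systems, and a stabilizing feedback is known for each of them. The simplest Bayesian controller runs all the models side by side and weights their feedbacks by their conditional probabilities. This is the certainty equivalent feedback, also known as multiple model adaptive control \cite{DUL,G}. It never probes the plant, so it can only learn from the motion it happens to cause.

Hijab \cite{H} analyzed this feedback for noiseless dynamics observed in white noise. He proved that if one output gain stabilizes every regime, then the feedback built from that gain stabilizes the plant from every initial condition. Its cost is at most a multiple of the second moment of the initial state plus the entropy of the prior. His optimality results have the same structure, since they require the LQ gains to be one linear function of the signals. A common gain is a strong hypothesis. For example, it excludes an integrator whose input has unknown sign.

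In this paper, we determine how far the stabilization theorem extends when each regime has its own gain. The obstruction is a \emph{hidden mode}: a motion of the closed loop, with the probabilities frozen, along which all regimes of positive probability emit the same signal. A plant started exactly on such a motion stays on it. The real question is whether the motion attracts other initial conditions.

Our main example is the integrator of unknown sign, whose hidden mode is a constant offset. We show that the offset attracts exactly when it is smaller than an explicit constant, and we decide finiteness of the cost below, at, and above this constant. Thus certainty equivalence regulates large initial states and can fail on small ones. We then show that the failure occurs at every simple, transversal, dominant hidden mode on the imaginary axis for two regimes.

One would expect exponentially growing hidden modes to be worse. Under two nondegeneracy conditions, we show that they are harmless for almost every initial condition. A large hidden state amplifies the fluctuations of the conditional probabilities, and the feedback injects them into the plant. The difference of the signals then obeys, approximately, a fast linear stochastic equation which preserves volume. By Furstenberg's theorem \cite{F} its solutions grow, and the regimes are told apart.

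Greene \cite{G} gave an early analysis of the stability of the probability-weighted law. Boundedness for a robust variant, designed for open-loop stable plants, is proved in \cite{HHAP}, and stability with weights driven by a parameter estimator is proved in \cite{KI}. The idea that detectability of the frozen loop through the identification error governs adaptive stability is Morse's tunability \cite{M}, and Theorem~\ref{every} is the form it takes here. Our other results concern systems where this detectability fails. Beliefs at which a Bayesian policy stops learning are well known in pricing problems \cite{McL,HKZ}, where there is no plant state. An unknown input sign with noise in the dynamics and an observed state is treated in \cite{BKR}.

The linearization of our example is a damped oscillator with white noise frequency. Its Lyapunov exponent \eqref{gamma} is known and is obtained by the Riccati substitution of \cite{FL}. The formula and the numerical constant $3.54$ appear in \cite[(45), (52)]{MM}. Passing from an exponent to a nonlinear diffusion by means of homogeneous functions is the method of Khasminskii \cite{K} and Baxendale \cite{B}. What is new is the role of these objects in the regulator, and the resulting Theorems~\ref{threshold}, \ref{trap} and~\ref{almost}.

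\section{Overview}
\label{overview}

We use the model of \cite{H}. The regime $\theta\in\{1,\dots,N\}$ has prior $p=(p_1,\dots,p_N)$, and $x=(x_1,\dots,x_N)$ lists the possible initial states. A control $u(t)\in\R^i$ drives all the models,
\begin{equation}\label{state}
\dot x_j(t)=A_jx_j(t)+B_ju(t),\qquad x_j(0)=x_j,\qquad z_j(t)=G_jx_j(t)\in\R^o .
\end{equation}
The state of the plant is $x_\theta(t)$. The control must be adapted to the observations $dy=z_\theta\,dt+dw$, where $w$ is a Wiener process independent of $\theta$. The cost and the optimal cost are
$$J(x,p,u)=\frac12E\int_0^\infty\left(|C_\theta x_\theta(t)|^2+|u(t)|^2\right)dt,\qquad U(x,p)=\inf_uJ(x,p,u).$$
A control is \emph{stabilizing at} $(x,p)$ if $x_\theta(t)\to0$ almost surely. The conditional probabilities satisfy \cite[\S5]{H}
\begin{equation}\label{filter}
dp_j=p_j\inner{z_j-\hat z}{d\nu},\qquad \hat z=\sum_jp_jz_j,
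\end{equation}
where $\nu=y-\int\hat z\,dt$ is a Wiener process in the filtration of $y$.

Throughout, gains $F_j$ are given, and we assume
\begin{equation}\label{standing}
\bar A_j=A_j-B_jF_j\text{ is stable and }(A_j,G_j)\text{ is detectable},\qquad j=1,\dots,N.
\end{equation}
The \emph{certainty equivalent feedback} is
\begin{equation}\label{ce}
u(t)=-\sum_{j=1}^Np_j(t)F_jx_j(t).
\end{equation}
The \emph{LQ gains} are $F_j=B_j^*K_j$, where $K_j>0$ solves the Riccati equation of the minimal triple $(A_j,B_j,C_j)$. The case treated in \cite[Theorem 6.2]{H} is $F_j=FG_j$.

Let $X(t)=(x_1(t),\dots,x_N(t))$. Under \eqref{ce}, $\dot X=A(p(t))X$ with $A(p)$ affine in $p$, so
\begin{equation}\label{growth}
|X(t)|\le e^{Ct}|x|.
\end{equation}
Here and below, $c$ and $C$ are positive constants which may change from line to line. By \eqref{growth}, the closed-loop equations driven by $y$ have a unique global solution, and Girsanov's theorem supplies the underlying probability $P$. Thus \eqref{ce} is always admissible in the sense of \cite{H}. We write $P_k$ for $P$ conditioned on $\theta=k$.

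Regimes with $p_j=0$ play no role and may be discarded. For the others, Bayes' rule reads
\begin{equation}\label{bayes}
\log\frac{p_j(t)}{p_\theta(t)}=\log\frac{p_j}{p_\theta}+\int_0^t\inner{z_j-z_\theta}{dw}-\frac12I_j(t),
\qquad I_j(t)=\int_0^t|z_j-z_\theta|^2\,ds.
\end{equation}
The Ito integral converges when $I_j(\infty)<\infty$, and is $o(I_j(t))$ otherwise. Hence, almost surely, $p(t)$ has a limit $p(\infty)$, and for each $j$,
\begin{equation}\label{limit}
\begin{aligned}
&\text{either}\quad I_j(\infty)<\infty\text{ and }p_j(\infty)>0,\\
&\text{or}\quad I_j(\infty)=\infty\text{ and }p_j(t)\le e^{-I_j(t)/4}\text{ for large }t.
\end{aligned}
\end{equation}

Our main example (\S\ref{integrator}) is
\begin{equation}\label{example}
\dot x_\theta=\theta u,\qquad dy=x_\theta\,dt+dw,\qquad \theta=\pm1,
\end{equation}
with $C_\pm=1$ and the LQ gains $F_\pm=\pm1$. This plant appears in \cite[\S2]{H} with the signal switched off, and then in general no control has finite cost. With the signal on, $U$ is finite. The midpoint $m=(x_++x_-)/2$ is conserved, and the behavior of \eqref{ce} is decided by the sign of
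\begin{equation}\label{gamma}
\gamma(m)=\frac{\displaystyle\int_0^\infty (t-1)\,t^{-1/2}e^{(3t-t^3)/6m^2}\,dt}{\displaystyle2\int_0^\infty t^{-1/2}e^{(3t-t^3)/6m^2}\,dt}.
\end{equation}
This function has a single positive zero $m_c$. Numerically, $m_c^2\approx3.54$. If $0<|m|<m_c$, then for every nondegenerate prior the plant converges to $m$ with positive probability. If $|m|\ge m_c$, the feedback is stabilizing except at one equilibrium, and its cost is finite only when $|m|>m_c$.

To describe the general case, say that the regimes in a set $S$ \emph{agree at} the complex number $\lambda$ if there are complex vectors $\bar x_j$, $j\in S$, not all zero, and $\bar u$, with
\begin{equation}\label{agree}
\lambda\bar x_j=A_j\bar x_j+B_j\bar u,\qquad G_j\bar x_j=G_k\bar x_k,\qquad j,k\in S.
\end{equation}
For scalar input and output, away from the eigenvalues of the $A_j$, this says that the transfer functions $G_j(\lambda-A_j)^{-1}B_j$ take a common value. We call $\lambda$ a \emph{hidden mode} if, for some probability $p$ with support $S$, \eqref{agree} holds with $\bar u=-\sum_{j\in S}p_jF_j\bar x_j$. It is \emph{stable}, \emph{neutral}, or \emph{unstable} according as $\Re\lambda$ is negative, zero, or positive.

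The example has the neutral hidden mode $\lambda=0$. In \S\ref{neutral} we show that, for $N=2$, any neutral hidden mode which is simple, transversal and dominant makes \eqref{ce} fail on an open set of initial conditions.

In \S\ref{stabiliz} we show that \eqref{ce} is stabilizing at every $(x,p)$ if and only if all hidden modes are stable. If $F_j=FG_j$, a hidden mode has $\bar u=-F_j\bar x_j$ for each $j\in S$, so it is an eigenvalue of some $\bar A_j$. This recovers the stabilization statement of \cite[Theorem 6.2]{H}.

In \S\ref{unstable} we treat unstable hidden modes, under two conditions which do not involve the gains.
\begin{enumerate}
\item[H1.] For $j\ne k$, the matrices $G_jA_j^{r-1}B_j-G_kA_k^{r-1}B_k$, $r=1,2,\dots$, are not all zero, and the first nonzero one is injective.
\item[H2.] No three regimes agree at a point of the open right half-plane.
\end{enumerate}
For a single input, H1 says that the transfer functions are distinct. For $N=2$, H2 is empty. We show that under H1 and H2, from almost every initial condition, the state almost surely does not grow exponentially. If moreover there is no neutral hidden mode, it tends to zero. So, under H1 and H2, failure on a set of positive measure requires a neutral hidden mode.

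For instance, take $\dot x_\theta=ax_\theta+\theta u$, observed as in \eqref{example}, with LQ gains. The set of initial conditions where \eqref{ce} fails to stabilize is empty if $a<0$, has interior points if $a=0$, and is nonempty but null if $a>0$. The last behavior occurs on an open set of ensembles (Theorem~\ref{scalar}).

The positive results of \S\ref{stabiliz} and \S\ref{unstable} concern almost sure behavior, and we claim no bound on the cost there. Condition H1 cannot be dropped. We do not know whether H2 can.

\section{The Integrator}
\label{integrator}

We establish the threshold for \eqref{example}. Set
$$m=\frac{x_++x_-}2,\qquad v(t)=\frac{x_+(t)-x_-(t)}2,\qquad q(t)=p_+(t)-p_-(t).$$
For any control, $m$ is constant in time, and \eqref{state}, \eqref{filter} become
\begin{equation}\label{vq}
x_\theta=m+\theta v,\qquad \dot v=u,\qquad dq=(1-q^2)\,v\,d\nu .
\end{equation}
The entropy of $(p_+,p_-)$ lies in $[0,\log2]$ and has second derivative $-1/(1-q^2)$ in $q$. Ito's Lemma gives the following case of \cite[Theorem 5.4]{H}:
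\begin{equation}\label{entropy}
E\int_0^\infty(1-q^2)\,v^2\,dt\le2\log2 .
\end{equation}

The feedback \eqref{ce} is $u=-v-mq$. Under it, $|v(t)|\le\bar v=\max(|v(0)|,|m|)$, and $\xi=(v,q)$ is a diffusion with an equilibrium at the origin. Its generator, and that of its linearization at the origin, are
$$\L=-(v+mq)\partial_v+\tfrac12(1-q^2)^2v^2\partial_q^2,\qquad
\L_0=-(v+mq)\partial_v+\tfrac12v^2\partial_q^2 .$$

\begin{lemma}\label{sign}
There is $m_c>0$ such that $\gamma(m)$ has the sign of $|m|-m_c$ for all $m\neq0$.
\end{lemma}

\begin{proof}
Let $\kappa=1/6m^2$, and substitute $a=3t-t^3$ on each of $(0,1)$ and $(1,\infty)$. The numerator of \eqref{gamma} becomes
$$\int_{-\infty}^2e^{\kappa a}g(a)\,da,\qquad g(a)=\sum_{t>0:\ 3t-t^3=a}\frac{\operatorname{sgn}(t-1)}{3\sqrt t\,(1+t)}.$$
For $a<0$ there is one root, which exceeds $1$, so $g(a)>0$. For $0<a<2$ there is one root on each side of $1$, and the smaller has the larger weight, so $g(a)<0$. Hence the numerator is strictly decreasing in $\kappa$. It tends to $+\infty$ as $\kappa\to0$ and to $-\infty$ as $\kappa\to\infty$.
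\end{proof}

\begin{lemma}\label{Lambda}
For $m\ne0$ there is a $C^2$ function $\Lambda$ on $\R^2\setminus\{0\}$ with $\L_0\Lambda=\gamma(m)$ and $\Lambda(a\xi)=\Lambda(\xi)+\log|a|$ for $a\ne0$.
\end{lemma}

\begin{proof}
For $v\ne0$ let $\sigma=-mq/v-1/2$, and seek $\Lambda=\log|v|+\chi(\sigma)$. With $\psi=\chi'$, the equation $\L_0\Lambda=\gamma$ is
\begin{equation}\label{ode}
\frac{m^2}2\psi'-\left(\sigma^2-\frac14\right)\psi=-f,
\end{equation}
where $f(\sigma)=\sigma-\gamma-1/2$. For any continuous $f$ of polynomial growth, the only solution of \eqref{ode} of polynomial growth is
\begin{equation}\label{psi}
\psi(\sigma)=\frac2{m^2}\int_0^\infty f(\sigma+t)\,e^{-2t(\sigma+t/2)^2/m^2}\,e^{(3t-t^3)/6m^2}\,dt .
\end{equation}
Since $1+|\sigma|\le(1+t)(1+|\sigma+t|)$, it is $O(|\sigma|^{-k})$ as $\sigma\to\pm\infty$ whenever $f$ is.

Define $\psi$ by \eqref{psi} with $f=\sigma-\gamma-1/2$. Solving \eqref{ode} term by term gives a polynomial in $1/\sigma$, $\psi_0=1/\sigma+a_2/\sigma^2+\cdots$, which satisfies \eqref{ode} up to $O(\sigma^{-8})$. Modify $\psi_0$ on $[-1,1]$ to make it smooth. Then $\psi-\psi_0=O(\sigma^{-8})$ at both ends, and by \eqref{ode}, $(\psi-\psi_0)'=O(\sigma^{-6})$.

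Consider $\chi(\sigma)-\log|\sigma|$ as a function of $1/\sigma$. By these estimates, its first and second derivatives have finite two-sided limits at $1/\sigma=0$. Its jump there is $\lim_{R\to\infty}\int_{-R}^R\psi\,d\sigma$. To compute the jump, insert
$$f(\sigma+t)=\left(\sigma+\frac t2\right)+\left(\frac{t-1}2-\gamma\right)$$
in \eqref{psi} and integrate first in $\sigma$. The first term gives $\int_{R-t/2}^{R+t/2}a\,e^{-2ta^2/m^2}da$, which is bounded by $C\sqrt t$ and tends to zero. By dominated convergence, the jump is a multiple of
$$\int_0^\infty\left(\frac{t-1}2-\gamma\right)t^{-1/2}e^{(3t-t^3)/6m^2}\,dt,$$
which vanishes by \eqref{gamma}. Thus $\chi(\sigma)-\log|\sigma|$ is a $C^2$ function of $1/\sigma=-v/(mq+v/2)$ near zero. Since $\Lambda=\log|mq+v/2|+\chi(\sigma)-\log|\sigma|$, it extends as a $C^2$ function across $v=0$, $q\ne0$.
\end{proof}

\begin{theorem}\label{threshold}
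In \eqref{example}, let $m\ne0$, $|q(0)|<1$, and $\xi(0)\ne0$. Then $U(x,p)<\infty$. Under the certainty equivalent feedback, $x_\theta(t)$ converges almost surely to $0$ or to $m$, and the following hold.
\begin{enumerate}
\item[(a)] If $|m|<m_c$, then $P(x_\theta(t)\to m)>0$, so $J=\infty$. For fixed $m$, this probability tends to one as $\xi(0)\to0$.
\item[(b)] If $|m|=m_c$, the feedback is stabilizing and $J=\infty$.
\item[(c)] If $|m|>m_c$, the feedback is stabilizing and $J<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first exhibit a control of finite cost. For integers $k\ge0$ let $\theta_k$ be the sign of $q(k)$, with $\theta_k=1$ if $q(k)=0$. On $[k,k+\frac12]$ use the constant control which moves $v$ to $-m\theta_k$, and on $[k+\frac12,k+1]$ use $u=0$. Since $E(1-q(t)^2)$ is nonincreasing, \eqref{entropy} gives $\sum_kE(1-q(k)^2)<\infty$. Hence $P(\theta_k\ne\theta)=E(1-|q(k)|)/2$ is summable. The cost incurred on $[k,k+1]$ is bounded, and is zero when $\theta_{k-1}=\theta_k=\theta$. Thus $U<\infty$.

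From now on $u=-v-mq$. By \eqref{limit} there are two possibilities. If $\int_0^\infty v^2dt=\infty$, then $q\to\theta$, so $v\to-m\theta$ and $x_\theta\to0$. If $\int_0^\infty v^2dt<\infty$, the limit $-mq(\infty)$ of $v$ must vanish, so $\xi\to0$ and $x_\theta\to m$. Call the second event \emph{failure}.

Every neighborhood of the origin is reached with positive probability. Indeed, with $q=\tanh\ell$,
$$\dot v=-v-m\tanh\ell,\qquad d\ell=v\,d\nu+v^2\tanh\ell\,dt,$$
in both the Ito and the Stratonovich sense. Regard $\dot\nu$ as a control. We may wait until $v\ne0$, steer $\ell$ to zero before $v$ vanishes, and then set $\dot\nu=0$, after which $\ell=0$ and $v$ decays. The support theorem \cite{SV}, by which the controlled paths lie in the support of the law of the diffusion, gives the claim.

The derivatives of $\Lambda$ of order $k=1,2$ are $O(|\xi|^{-k})$. Therefore
\begin{equation}\label{LLambda}
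|\L\Lambda-\gamma|\le Cv^2,\qquad
\Lambda(\xi(t))=\Lambda(\xi(0))+\int_0^t\L\Lambda\,ds+M(t),
\end{equation}
where $M$ is a continuous martingale with $d[M]/dt\le C$. Since the drift is also bounded, $\xi$ does not reach the origin in finite time.

Suppose $\gamma<0$. For small $\alpha,\epsilon>0$, \eqref{LLambda} gives
$$\L e^{\alpha\Lambda}\le\alpha(\gamma+Cv^2+C\alpha)e^{\alpha\Lambda}\le-ce^{\alpha\Lambda},\qquad 0<|\xi|\le\epsilon.$$
So if $|\xi(0)|<\epsilon$, then $e^{ct+\alpha\Lambda(\xi(t))}$, stopped when $|\xi|=\epsilon$, is a nonnegative supermartingale. It is stopped with probability at most $C(|\xi(0)|/\epsilon)^\alpha$. When it is not stopped it stays bounded, so $\xi\to0$. Together with the Markov property and the reachability just shown, this proves (a).

Suppose $\gamma\ge0$. On failure, $\Lambda(\xi(t))\to-\infty$ and $\int_0^\infty v^2dt<\infty$, so $M(t)\to-\infty$ by \eqref{LLambda}. A continuous martingale does this with probability zero. Hence the feedback is stabilizing.

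It remains to study the cost. The conditional mean of $x_\theta^2$ given the observations is $u^2+m^2(1-q^2)$. Also $du=-u\,dt-m\,dq$ and $E[q](\infty)\le1$, so $2E\int_0^\infty u^2dt\le u(0)^2+m^2$. Thus
\begin{equation}\label{costcrit}
J<\infty\quad\Longleftrightarrow\quad E\int_0^\infty(1-q^2)\,dt<\infty .
\end{equation}

Let $\gamma=0$ and $|\xi(0)|<1/2$, and let $\tau$ be the first time $|\xi|=1/2$. If $E\tau<\infty$, then $EM(\tau)=0$, and \eqref{entropy}, \eqref{LLambda} give
$$\min_{|\xi|=1/2}\Lambda\le\Lambda(\xi(0))+C$$
with $C$ independent of $\xi(0)$. This is false for $\xi(0)$ near the origin. For such $\xi(0)$, $E\tau=\infty$, and the expectation in \eqref{costcrit} is infinite. By the Markov property and reachability, it is infinite for every $\xi(0)$ allowed in the theorem. This proves (b).

Let $\gamma>0$. Subtract a constant so that $\Lambda\le0$ for $|v|\le\bar v$, $|q|\le1$, and let $f=(1-q^2)\Lambda\le0$. Since $q\,\partial_q\Lambda$ is bounded,
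$$\L f=(1-q^2)\L\Lambda-(1-q^2)^2v^2(\Lambda+2q\,\partial_q\Lambda)\ge\gamma(1-q^2)-C(1-q^2)v^2 .$$
Apply Ito's Lemma up to time $n$ or the first time $|\xi|\le1/n$, and send $n\to\infty$. By \eqref{entropy}, $\gamma E\int_0^\infty(1-q^2)\,dt\le C-f(\xi(0))$. This proves (c).
\end{proof}

\section{Neutral Modes}
\label{neutral}

We show that the failure at small amplitude is not special to the integrator. Let $N=2$, write $\pi=p_2$ and $A_\pi=A(1-\pi,\pi)$, and let $DX=G_2x_2-G_1x_1$. The closed loop is
$$\dot X=A_\pi X,\qquad d\pi=\pi(1-\pi)\inner{DX}{d\nu}.$$

Let $\lambda$ be a hidden mode occurring at $\pi_0\in(0,1)$. We call it \emph{simple} if it is an algebraically simple eigenvalue of $A_{\pi_0}$. Its eigenvector then continues to a smooth family $\bar x(\pi)$ of eigenvectors of $A_\pi$, with $D\bar x(\pi_0)=0$. We call the mode \emph{transversal} if $D\bar x'(\pi_0)\ne0$, and \emph{dominant} if all eigenvalues of $A_{\pi_0}$ other than $\lambda,\bar\lambda$ have smaller real part.

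\begin{theorem}\label{trap}
Let $N=2$, and suppose there is a simple, transversal, dominant, neutral hidden mode at $\pi_0\in(0,1)$. For each $0<\epsilon<1$ there is a nonempty open set of initial conditions from which, with probability at least $1-\epsilon$, $\pi(t)\to\pi_0$ and $\inf_t|X(t)|>0$. The feedback \eqref{ce} is not stabilizing at any point of this set.
\end{theorem}

\begin{proof}
Choose real coordinates $X=(m,\tilde x)$ in which $A_{\pi_0}=\operatorname{diag}(\Omega,\tilde A)$. Here $\tilde A$ is stable, and $\Omega$ is the scalar $0$ or a nonzero skew $2\times2$ matrix. Since the mode is hidden, $DX=\tilde D\tilde x$ for some $\tilde D$. With $\delta=\pi-\pi_0$, there is a matrix $\tilde B$ such that
$$\dot m=\Omega m+O(|\delta||X|),\qquad \dot{\tilde x}=\tilde A\tilde x+\delta\tilde Bm+O(|\delta||\tilde x|).$$
The spectra of $\Omega$ and $\tilde A$ are disjoint, so $\Pi\Omega-\tilde A\Pi=\tilde B$ has a solution $\Pi$. Differentiating the eigenvector equation shows that the second component of $\bar x'(\pi_0)$ is $\Pi$ applied to the first component of $\bar x(\pi_0)$. By transversality, $\tilde D\Pi\ne0$. Given the form of $\Omega$, it follows that
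\begin{equation}\label{observ}
\int_0^1|\tilde D\Pi e^{t\Omega}m|^2dt\ge c|m|^2 .
\end{equation}

Choose $Q>0$ with $\tilde A^*Q+Q\tilde A<0$, scaled so that $\inner{Qg}g\le1/4$ for $|g|\le2|\Pi|$. For small $\rho,\kappa>0$, to be chosen in that order, set
$$e=\frac{\tilde x-\delta\,\Pi m}\rho,\qquad R=\delta^2+\inner{Qe}e,$$
and let $\tau$ be the exit time from the region $\rho/2<|m|<2\rho$, $R<\kappa^2$. The constants below do not depend on $\rho,\kappa$ until these are fixed. Before $\tau$ we have $|\tilde x|\le C\rho\sqrt R$, and
\begin{equation}\label{me}
\dot m=\Omega m+O(\rho\sqrt R),\qquad de=(\tilde Ae+O(R))\,dt-g\,d\delta,\qquad g=\Pi m/\rho .
\end{equation}
Since $DX=\rho\tilde De+\delta\tilde D\Pi m$,
\begin{equation}\label{DX}
\tfrac12R\,|\tilde D\Pi m|^2-C\rho^2|e|^2\le|DX|^2\le C\rho^2R .
\end{equation}
In particular $\log R$ has bounded drift and volatility, so $R$ stays positive if $R(0)>0$.

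Let $\partial$ denote differentiation in $(\delta,e)$ in the direction $(1,-g)$ of the noise. Then $\partial R=2(\delta-\inner{Qe}g)$ and $\partial^2R\le5/2$, so
$$\frac{\partial^2R^{1/4}}{R^{1/4}}\le\frac{\frac52R-3(\delta-\inner{Qe}g)^2}{4R^2}\le-\frac1{16R}+\frac{C|e|^2}{R^2}.$$
By \eqref{me} and \eqref{DX}, the drift of $R^{1/4}$, divided by $R^{1/4}$, is at most
$$-(c-C\rho^2)\frac{|e|^2}R-h(t),\qquad h(t)=c|\tilde D\Pi m(t)|^2-C\kappa .$$
Fix $\rho$ so that the first term is nonpositive. Then $R^{1/4}\exp(\int_0^th\,ds)$, stopped at $\tau$, is a nonnegative supermartingale.

By \eqref{me}, on a unit time interval before $\tau$, $m$ differs from a solution of $\dot m=\Omega m$ by $O(\rho\kappa)$. So by \eqref{observ} we may fix $\kappa$ so small that $\int_0^th\,ds\ge ct-C$ for $t\le\tau$. The maximal inequality now shows that, with probability at least $1-\epsilon$,
$$R(t)\le C\epsilon^{-4}R(0)\,e^{-ct},\qquad t\le\tau .$$
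On this event, as $\Omega$ is skew, $|m|$ changes by at most $C\epsilon^{-2}\sqrt{R(0)}$ before $\tau$. If $|m(0)|$ is near $\rho$ and $R(0)$ is small and positive, it follows that $\tau=\infty$, $\pi\to\pi_0$, and $|m(t)|>\rho/2$ for all $t$.

Consequently, for some $j$, the event $\mathcal A=\{\pi\to\pi_0,\ x_j\not\to0\}$ has positive probability. It is determined by the observations, so $P(\mathcal A,\theta=j)=E(p_j(\infty);\mathcal A)>0$.
\end{proof}

\section{Stabilizability}
\label{stabiliz}

We return to general $N$, and reduce the closed loop to the regimes which the observations never exclude. Fix a sample path satisfying \eqref{limit}. Constants in the next two lemmas may depend on the path.

Let $S$ be the support of $p(\infty)$, so $\theta\in S$. Let $Y=(x_j)_{j\in S}$ and $DY=(z_j-z_\theta)_{j\in S}$. By \eqref{limit}, $DY\in L^2(0,\infty)$. Define
$$F_\infty Y=\sum_{j\in S}p_j(\infty)F_jx_j,\qquad A_\infty Y=(A_jx_j-B_jF_\infty Y)_{j\in S}.$$
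Any eigenvalue of $A_\infty$ with an eigenvector in $\ker D$ is a hidden mode.

\begin{lemma}\label{reduce}
There is $\mu>0$ such that, with $\omega(t)=1+\int_0^te^{-\mu(t-s)}|Y(s)|\,ds$,
$$u=-F_\infty Y+o(|Y|+\omega),\qquad \dot Y=A_\infty Y+o(|Y|+\omega),\qquad t\to\infty .$$
\end{lemma}

\begin{proof}
By detectability, choose $L_j$ and $\mu>0$ such that $\hat A_j=A_j-L_jG_j$ satisfies $|e^{t\hat A_j}|\le Ce^{-2\mu t}$ for $t\ge0$. Then
\begin{equation}\label{observer}
x_j(t)=e^{t\hat A_j}x_j+\int_0^te^{(t-s)\hat A_j}\bigl(B_ju+L_jz_\theta+L_j(z_j-z_\theta)\bigr)\,ds .
\end{equation}
Let $\rho(t)=\sum_{j\notin S}p_j(t)|x_j(t)|$ and $g(t)=\int_0^te^{-2\mu(t-s)}(|Y|+\rho)\,ds$. Since $|u|\le C(|Y|+\rho)$, \eqref{observer} gives $|x_j(t)|\le C(1+g+\sqrt{I_j})$. By \eqref{limit}, $p_j(1+\sqrt{I_j})\to0$ for $j\notin S$, so $\rho=o(1+g)$. Hence $\dot g\le-\mu g+|Y|+\mu$ for large $t$, which gives $g\le C\omega$ and $\rho=o(\omega)$. Since $p(t)\to p(\infty)$, the lemma follows.
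\end{proof}

\begin{lemma}\label{decay}
We have $Y(t)\to0$ in each of the following cases:
\begin{enumerate}
\item[(a)] all hidden modes are stable;
\item[(b)] no hidden mode is neutral, and $\limsup_{t\to\infty} t^{-1}\log|Y(t)|\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By pole placement, choose $L$ so that every eigenvalue of $\hat A=A_\infty-LD$ either has negative real part or is a hidden mode. Then $\hat A$ has no imaginary eigenvalue, and is stable in case (a). By Lemma~\ref{reduce}, $\dot Y=\hat AY+f$ with $f=LDY+o(|Y|+\omega)$.

Let $\Delta_t=[0,t]$ in case (a) and $\Delta_t=[0,\infty)$ in case (b). Integrate the stable component of $Y$ forward from $0$. In case (b), integrate the unstable component backward from $\infty$, as the growth assumption allows. For some $0<\kappa\le\mu/2$,
$$|Y(t)|\le Ce^{-2\kappa t}+C\int_{\Delta_t}e^{-2\kappa|t-s|}|f(s)|\,ds .$$
Let $\phi(t)=\sup_{s\in\Delta_t}e^{-\kappa|t-s|}|Y(s)|$, which is finite. For $s\in\Delta_t$,
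$$\phi(s)\le e^{\kappa|t-s|}\phi(t),\qquad |Y(s)|+\omega(s)\le Ce^{\kappa|t-s|}(1+\phi(t)).$$
Since $DY\in L^2$, we obtain $|Y(t)|\le\epsilon(t)(1+\phi(t))$ with $\epsilon(t)\to0$. Inserting this in the definition of $\phi$ gives, for $t\ge T$,
$$\phi(t)\le e^{-\kappa(t-T)}\max_{[0,T]}|Y|+(1+\phi(t))\sup_{s\ge T}\epsilon(s).$$
Sending $t\to\infty$ and then $T\to\infty$ shows $\phi(t)\to0$.
\end{proof}

\begin{theorem}\label{every}
Assume \eqref{standing}. The feedback \eqref{ce} is stabilizing at every $(x,p)$ if and only if all hidden modes are stable.
\end{theorem}

\begin{proof}
Sufficiency is Lemma~\ref{decay}(a). Conversely, let $\lambda$ be a hidden mode with $\Re\lambda\ge0$, with probability $p$ and vectors $\bar x_j$, $j\in S$. Multiplying by a scalar, assume some $\Re\bar x_j\ne0$. Then $x_j(t)=\Re(e^{\lambda t}\bar x_j)$, $j\in S$, and $p(t)\equiv p$ solve the closed-loop equations, because the signals coincide. For some $j\in S$, $x_j(t)$ does not tend to zero.
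\end{proof}

\section{Unstable Modes}
\label{unstable}

Here we show that, under H1 and H2, only neutral modes can cause failure on a set of positive measure. Almost every $(x,p)$ refers to Lebesgue measure on the product of the state spaces and the simplex.

\begin{theorem}\label{almost}
Assume \eqref{standing}, {\rm H1} and {\rm H2}. For almost every $(x,p)$, the feedback \eqref{ce} satisfies
$$\limsup_{t\to\infty}\frac1t\log|x_\theta(t)|\le0\qquad\text{almost surely}.$$
If moreover no hidden mode is neutral, then \eqref{ce} is stabilizing at almost every $(x,p)$.
\end{theorem}

The proof has three parts. The difference of two signals is almost never extremely small (Lemma~\ref{volume}). When the state is exponentially large, a difference which is not extremely small is amplified very quickly (Lemmas~\ref{Psi} and~\ref{escape}). Finally, an exponentially growing path would have to avoid this amplification infinitely often.

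\begin{lemma}\label{volume}
Assume {\rm H1}. For almost every $(x,p)$, the following holds almost surely. For each $j\ne\theta$ and rational $\epsilon>0$, $|z_j(t)-z_\theta(t)|\ge e^{-t^2}$ for all large $t\in\epsilon\N$.
\end{lemma}

\begin{proof}
It suffices to work under $P_1$. Let $\ell=(\log(p_j/p_1))_{j\ge2}$ and $f(X,\ell)=A(p)X$. Fix a path $w$ with $|w(t)|\le C(1+t)$, and define
$$\Xi_tX=(\inner{z_j-z_1}{w(t)})_{j\ge2},\qquad g(X)=(\tfrac12|z_j-z_1|^2)_{j\ge2}.$$
The change of variables $\tilde\ell=\ell-\Xi_tX$ preserves volume. By \eqref{bayes}, it turns the closed loop into the ordinary differential equation
\begin{equation}\label{pathwise}
\dot X=f(X,\tilde\ell+\Xi_tX),\qquad \dot{\tilde\ell}=-\Xi_tf(X,\tilde\ell+\Xi_tX)-g(X).
\end{equation}
Its divergence is $\tr f_X+\tr(f_\ell\Xi_t)-\tr(\Xi_tf_\ell)=\tr A(p)$, which is bounded. So the map from $(X(0),\ell(0))$ to $(X(t),\ell(t))$ is injective and $C^1$, with Jacobian at least $e^{-Ct}$.

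By \eqref{growth} and \eqref{pathwise}, it carries a compact set $\mathcal K$ into a ball of radius $Ce^{Ct}$. By H1, $z_j-z_1$ is a nonzero linear function of $X$, so the part of this ball where $|z_j-z_1|<e^{-t^2}$ has volume at most $Ce^{Ct-t^2}$. Its preimage in $\mathcal K$ obeys a bound of the same form, which is summable over $t\in\epsilon\N$. Apply the Borel--Cantelli lemma on $\mathcal K$, and then Fubini's theorem.
\end{proof}

We need two results on random products. Let $g_1,g_2,\dots$ be independent, identically distributed elements of $SL(d,\R)$ with $E\log|g_1|<\infty$. Let $\mathcal G$ be the closed group generated by the support of their law.
\begin{itemize}
\item Furstenberg and Kifer \cite{FK}: There are $\mathcal G$-invariant subspaces $\R^d=V_0\supsetneq\dots\supsetneq V_l\supsetneq V_{l+1}=0$ and constants $\gamma_0>\dots>\gamma_l$ such that, for each $\xi\in V_j\setminus V_{j+1}$, $k^{-1}\log|g_k\cdots g_1\xi|\to\gamma_j$ almost surely.
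\item Furstenberg \cite[Theorem 8.6]{F}: If $\mathcal G$ is not compact, and no subgroup of finite index has a proper nonzero invariant subspace, then this limit is positive for every $\xi\ne0$.
\end{itemize}

Let $1\le r\le n$. For $\xi=(\xi_0,\dots,\xi_n)\in(\R^o)^{n+1}$, let $\Sigma_0\xi=(\xi_1,\dots,\xi_n,0)$. Let $b\in(\R^o)^{n+1}$ have the first coordinate vector $e_1$ in slot $r$ and zero in the other slots. Consider
\begin{equation}\label{fast}
d\xi=\Sigma_0\xi\,dt+b\inner{\xi_0}{dW},
\end{equation}
where $W$ is a Wiener process in $\R^o$, and let $\L_1$ be its generator.

\begin{lemma}\label{Psi}
There are $\alpha,c_1>0$ and a positive $C^2$ function $\Psi$ on $\{\xi\ne0\}$, homogeneous of degree $-\alpha$, with $\L_1\Psi\le-3c_1\Psi$.
\end{lemma}

\begin{proof}
Let $\Sigma_k\xi=b\inner{\xi_0}{e_k}$, $k=1,\dots,o$. Since $r\ge1$, these matrices have square zero, so \eqref{fast} is also a Stratonovich equation. The subspace $V$ spanned by $b,\Sigma_0b,\dots,\Sigma_0^rb$ is invariant under $\Sigma_0,\dots,\Sigma_o$, all of which are nilpotent. So the fundamental matrix $\Phi_t$ preserves $V$, and it has determinant one both on the whole space and on $V$. The matrices $\Phi_t^{\pm1}$ have moments of all orders, locally uniformly in $t$.

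At integer times, $\Phi_t$ is a product of independent copies of $\Phi_1$. By the support theorem, the support of $\Phi_1$ contains $e^{\Sigma_0}$ and $e^{\Sigma_0}e^{\Sigma_k}$, $k\ge1$, so $\mathcal G$ contains every $e^{\Sigma_k}$. A subgroup of finite index contains a positive power of each $e^{\Sigma_k}$. A subspace invariant under these powers is invariant under each $\Sigma_k$, since the logarithm of a unipotent matrix is a polynomial in it. If such a subspace is nonzero, it contains a vector with $\xi_0\ne0$, hence $b$, hence $V$. Moreover $e^{t\Sigma_0}b$ is unbounded over integers $t$. Therefore Furstenberg's theorem applies on $V$, and $V\subset V_l$. It follows that $\gamma_l>0$.

For $|\xi|=1$, $k^{-1}|\log|\Phi_k\xi||$ is dominated by an average of independent copies of $\log|\Phi_1|+\log|\Phi_1^{-1}|$. By uniform integrability, $k^{-1}E\log|\Phi_k\xi|$ converges boundedly to a limit which is at least $\gamma_l$.

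We claim $\min_{|\xi|=1}E\log|\Phi_T\xi|>0$ for some integer $T$. Otherwise choose, for each $T$, a unit vector $\xi^T$ with $E\log|\Phi_T\xi^T|\le0$, and average the laws of $\Phi_k\xi^T/|\Phi_k\xi^T|$ over $0\le k<T$. A weak limit point $\varpi$ of these averages is stationary and satisfies $\int E\log|\Phi_1\xi|\,d\varpi\le0$. By stationarity, $\int k^{-1}E\log|\Phi_k\xi|\,d\varpi\le0$ for all $k$. This contradicts the previous paragraph.

For this $T$ and small $\alpha$, Taylor expansion in $\alpha$ gives $E|\Phi_T\xi|^{-\alpha}\le(1-c)|\xi|^{-\alpha}$. Set $\Psi(\xi)=\int_0^TE|\Phi_t\xi|^{-\alpha}dt$. The moment bounds allow differentiation under the expectation, and
$$\L_1\Psi(\xi)=E|\Phi_T\xi|^{-\alpha}-|\xi|^{-\alpha}\le-c|\xi|^{-\alpha}.$$
Since $\Psi$ is comparable to $|\xi|^{-\alpha}$, the lemma follows.
\end{proof}

Now fix two regimes, labelled $1$ and $2$, and work under $P_1$. Let $Y=(x_1,x_2)$, let $n$ be its dimension, and let $\zeta=DY=z_2-z_1$. Let $\Gamma=G_2A_2^{r-1}B_2-G_1A_1^{r-1}B_1$ be the first nonzero matrix in H1. By the Cayley--Hamilton theorem, $r\le n$. Set
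$$\pi=\frac{p_2}{p_1+p_2},\qquad \beta=\pi(1-\pi)\Gamma(F_1x_1-F_2x_2),\qquad \tilde u=u+(1-\pi)F_1x_1+\pi F_2x_2 .$$
Thus $\tilde u$ is the effect of the remaining regimes on the control. Given $\delta,\epsilon,T>0$, let $\mathcal E(T,\epsilon)$ be the event that
\begin{equation}\label{start}
|\zeta(T)|\ge e^{-T^2},\qquad|\beta(T)|\ge e^{\epsilon T},
\end{equation}
and that, for $T\le t\le T+\epsilon$,
\begin{equation}\label{during}
|\beta(t)-\beta(T)|\le\delta|\beta(T)|,\quad \epsilon|Y(t)|\le|\beta(T)|,\quad|\tilde u(t)|\le e^{-3T^2},\quad\int_T^t|\zeta|^2ds\le1 .
\end{equation}

\begin{lemma}\label{escape}
There is $\delta>0$, depending only on $n,r,o$, with the following property. For each $\epsilon>0$ and each $(x,p)$ with $p$ interior, $P_1(\mathcal E(T,\epsilon))\le Ce^{-\alpha T^2}$ for large $T$.
\end{lemma}

\begin{proof}
Let $A=\operatorname{diag}(A_1,A_2)$, let $B$ be $B_1$ stacked on $B_2$, and let $A_\pi$ be the two-regime closed-loop matrix of \S\ref{neutral}. By \eqref{state} and \eqref{bayes},
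$$\dot Y=A_\pi Y+B\tilde u,\qquad d\pi=\pi(1-\pi)\left(\inner\zeta{dw}-\pi|\zeta|^2dt\right).$$
Put $h_k=DA_\pi^kY$, so $h_0=\zeta$. Since $DA^kB=0$ for $k<r-1$, we have $DA_\pi^k=DA^k$ for $k<r$, and
$$h_r=DA^rY-\Gamma\bigl((1-\pi)F_1x_1+\pi F_2x_2\bigr).$$
By Ito's Lemma, for $0\le k\le n$,
$$dh_k=(h_{k+1}+a_k)\,dt+\beta_k\inner{h_0}{dw}.$$
For $k<r$ we have $\beta_k=0$ and $|a_k|\le C|\tilde u|$. For $k\ge r$ we have $|\beta_k|\le C|Y|$ and $|a_k|\le C(|\tilde u|+|Y||\zeta|^2)$. Moreover $\beta_r=\beta$, and by the Cayley--Hamilton theorem, $|h_{n+1}|\le C\sum_{k\le n}|h_k|$.

Condition on the past up to $T$, and assume \eqref{start}. Let $\tau=|\beta(T)|^{-2/(2r+1)}$, and let $O$ be an orthogonal matrix with $O\beta(T)=|\beta(T)|e_1$. Rescale by
$$\xi_k(s)=\tau^kOh_k(T+\tau s),\qquad W(s)=\tau^{-1/2}O\bigl(w(T+\tau s)-w(T)\bigr).$$
Let $\sigma$ be the infimum of the times $s$ at which \eqref{during} fails for $t=T+\tau s$, or $|\xi(s)|\le e^{-2T^2}$, or $s=\epsilon/\tau$. Before $\sigma$ we have $\tau^{r+1/2}|Y|\le1/\epsilon$ and $|\tilde u|\le e^{-T^2}|\xi|$. Therefore
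$$d\xi=(\Sigma_0\xi+f)\,ds+(b+g)\inner{\xi_0}{dW},$$
where, with constants depending on $\epsilon$,
$$|g|\le\delta+C\tau,\qquad|f|\le C\left(\tau+e^{-T^2}+a\right)|\xi|,\qquad a(s)=\sqrt\tau\,|\zeta(T+\tau s)| .$$
The last condition in \eqref{during} gives $\int_0^\sigma a^2ds\le1$.

By homogeneity and Lemma~\ref{Psi}, for $\delta\le1$ the drift of $\Psi(\xi)$ is at most
$$\left(-3c_1+C_\Psi\delta+C(\tau+e^{-T^2}+a)\right)\Psi(\xi),$$
where $C_\Psi$ depends only on $\Psi$. Choose $\delta$ with $C_\Psi\delta\le c_1$. Since $\tau\le e^{-2\epsilon T/(2r+1)}$, for large $T$ the drift is at most $(-c_1+C'a^2)\Psi(\xi)$, for a constant $C'$. Hence
$$Z(s)=\Psi(\xi(s))\exp\left(c_1s-C'\int_0^sa^2\right),$$
stopped at $\sigma$, is a nonnegative supermartingale. By \eqref{start}, $Z(0)\le Ce^{\alpha T^2}$.

On $\mathcal E(T,\epsilon)$, either $|\xi(\sigma)|=e^{-2T^2}$, or $\sigma=\epsilon/\tau\ge\epsilon e^{2\epsilon T/(2r+1)}$. In the second case $|\xi(\sigma)|\le Ce^{CT}$ by \eqref{growth}. In both cases $Z(\sigma)\ge ce^{2\alpha T^2}$ for large $T$. Markov's inequality completes the proof.
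\end{proof}

\begin{proof}[Proof of Theorem \ref{almost}]
Fix $(x,p)$, with $p$ interior, for which Lemma~\ref{volume} holds. By Lemma~\ref{escape} and the Borel--Cantelli lemma, almost surely only finitely many of the events $\mathcal E(T,\epsilon)$, $T\in\epsilon\N$, occur, for each rational $\epsilon$ and each pair consisting of $\theta$ and another regime. Fix a path with this property which also satisfies \eqref{limit} and the conclusion of Lemma~\ref{volume}. We use the notation of \S\ref{stabiliz}. By Lemma~\ref{decay}(b), both assertions follow once we show $\limsup t^{-1}\log|Y(t)|\le0$.

Suppose instead that $e^{-\eta t}|Y(t)|$ is unbounded for some $\eta>0$. Choose times $t_k\to\infty$ at which it attains its running maximum, and let $M_k=|Y(t_k)|\ge e^{\eta t_k}$. By Lemma~\ref{reduce},
\begin{equation}\label{record}
|Y(t)|+\omega(t)+|u(t)|\le CM_ke^{\eta(t-t_k)},\qquad0\le t\le t_k .
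\end{equation}
By Lemma~\ref{reduce} and the Arzel\`a--Ascoli theorem, along a subsequence,
$$\frac{Y(t_k+t)}{M_k}\to\bar Y(t)=e^{tA_\infty}\bar Y(0),\qquad\frac{u(t_k+t)}{M_k}\to-F_\infty\bar Y(t),$$
locally uniformly on $t\le0$. Here $|\bar Y(0)|=1$ and $|\bar Y(t)|\le e^{\eta t}$. Also $D\bar Y=0$, because $DY\in L^2$.

Let $V$ be the span of the vectors $\bar Y(t)$. By analyticity, any interval of times spans it. It is a nonzero $A_\infty$-invariant subspace of $\ker D$, on which all eigenvalues have real part at least $\eta$. So the regimes in $S$ agree at a point of the open right half-plane. By H2, $S$ has at most two elements. It cannot have only one, since $\bar A_\theta$ is stable. Relabel so that $\theta=1$ and $S=\{1,2\}$.

We next show that the other regimes are rejected quickly:
\begin{equation}\label{reject}
\liminf_{k\to\infty}\frac{I_j(t_k-1)}{M_k^2}>0,\qquad j\notin S .
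\end{equation}
Otherwise pass to a subsequence on which the ratio tends to zero. For $v=(v_1,v_2)\in V$, define
$$\Theta v=\int_0^\infty e^{s\hat A_j}\,\Upsilon\,e^{-sA_\infty}v\,ds,\qquad \Upsilon v=-B_jF_\infty v+L_jG_1v_1 .$$
By \eqref{observer}, \eqref{record} and dominated convergence, $x_j(t_k+t)/M_k\to\Theta\bar Y(t)$ for $t\le-1$. Fatou's lemma, applied to $I_j(t_k-1)/M_k^2$, then gives $G_j\Theta v=G_1v_1$ on $V$. Integration by parts gives $\Theta A_\infty=\hat A_j\Theta+\Upsilon$ on $V$, and therefore
$$\Theta A_\infty v=A_j\Theta v-B_jF_\infty v,\qquad v\in V .$$
Take for $v$ an eigenvector of $A_\infty$ in the complexification of $V$. Then $v_1,v_2,\Theta v$ and $\bar u=-F_\infty v$ show that regimes $1,2,j$ agree at a point of the open right half-plane. This contradicts H2 and proves \eqref{reject}.

Since $|\tilde u|\le C(1-p_1-p_2)|X|$, it follows from \eqref{growth}, \eqref{limit} and \eqref{reject} that
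\begin{equation}\label{tiny}
|\tilde u(t)|\le C\exp\left(Ct_k-ce^{2\eta t_k}\right),\qquad t_k-1\le t\le t_k .
\end{equation}

Finally, $\beta(t_k+t)/M_k$ converges uniformly on $[-1,0]$ to
$$\bar\beta(t)=p_1(\infty)p_2(\infty)\,\Gamma\bigl(F_1\bar Y_1(t)-F_2\bar Y_2(t)\bigr).$$
If $\bar\beta$ vanished on $(-1,0)$, injectivity of $\Gamma$ would give $F_1v_1=F_2v_2=F_\infty v$ on $V$. Then $A_\infty$ would coincide on $V$ with the stable matrix $\operatorname{diag}(\bar A_1,\bar A_2)$, which is impossible. So $\bar\beta(t_*)\ne0$ for some $t_*\in(-1,0)$.

Choose a rational $0<\epsilon<\min(\eta,|t_*|/2)$ so small that, for $t,t'\in[t_*,t_*+2\epsilon]$,
$$|\bar\beta(t)-\bar\beta(t')|<\delta|\bar\beta(t')|,\qquad\epsilon|\bar Y(t)|<|\bar\beta(t')| .$$
Let $T_k$ be the first multiple of $\epsilon$ after $t_k+t_*$. For large $k$, the conditions on $\beta$ and $Y$ in \eqref{start} and \eqref{during} hold at $T=T_k$, by uniform convergence and $M_k\ge e^{\eta t_k}$. The condition on $\tilde u$ holds by \eqref{tiny}. The two conditions on $\zeta$ hold by Lemma~\ref{volume} and because $\zeta\in L^2$. Thus infinitely many events $\mathcal E(T_k,\epsilon)$ occur, a contradiction.
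\end{proof}

Condition H1 cannot be dropped. Take two copies of the triple integrator, with $G_j=0$ and with $C_j$ equal to $a_j^3$ times the position. With LQ gains, $\bar A_j$ has characteristic polynomial $\lambda^3+2a_j\lambda^2+2a_j^2\lambda+a_j^3$. On the subspace $x_1=x_2$, the characteristic polynomial of $A(p)$ is the $p$-average of these two. For $a=(1,1/100)$ and $p$ near $(1/10,9/10)$, the Routh--Hurwitz test gives roots in the open right half-plane. They persist when a small multiple of the identity is subtracted from $A_1=A_2$, and then \eqref{standing} holds. Since $p(t)$ is constant, the state grows exponentially for almost every $x$.

For two first-order regimes, our results combine into a complete classification.

\begin{theorem}\label{scalar}
Consider two scalar regimes $\dot x_j=a_jx_j+b_ju$, with $G_j=1$, $b_jC_j\ne0$, and LQ gains. Let $\mathcal F$ be the set of $(x,p)$ at which \eqref{ce} is not stabilizing. If $b_1b_2>0$, then $\mathcal F$ is empty. If $b_1b_2<0$, let
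$$\lambda_0=\frac{a_2b_1-a_1b_2}{b_1-b_2}.$$
Then $\mathcal F$ is empty if $\lambda_0<0$, has nonempty interior if $\lambda_0=0$, and is a nonempty null set if $\lambda_0>0$.
\end{theorem}

\begin{proof}
Hidden modes supported on one regime are stable. One supported on both has $\bar x_1=\bar x_2$, so it satisfies
$$\lambda=a_1-b_1\bar F=a_2-b_2\bar F,\qquad\bar F=p_1F_1+p_2F_2 .$$
If $b_1b_2>0$, then $b_j\bar F\ge b_jF_j$ for some $j$, so $\lambda<0$. Now let $b_1>0>b_2$. The two equations force $\lambda=\lambda_0$ and $\bar F=(a_1-a_2)/(b_1-b_2)$. If $\lambda_0\ge0$, stability of the $\bar A_j$ gives $F_2<\bar F<F_1$, so this mode does occur, at an interior $p$. Theorems~\ref{every} and~\ref{almost} now settle every case but $\lambda_0=0$.

If $\lambda_0=0$, then $\tr A(p)=b_1b_2(p_1K_1+p_2K_2)<0$, so the mode is simple and dominant. Normalize $\bar x(\pi)=(1,1+\zeta(\pi))$, with $\zeta(\pi_0)=0$. Suppose $\zeta'(\pi_0)=0$. Differentiating $\lambda\bar x_j=a_j\bar x_j+b_j\bar u$ at $\pi_0$ gives $\lambda'=b_1\bar u'=b_2\bar u'$, so $\bar u'=0$. But $\bar u'=F_1-F_2\ne0$. Hence the mode is transversal, and Theorem~\ref{trap} applies.
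\end{proof}

\end{document}
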